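# THE HALPERN RATE FAILS FOR COUNTABLE COMMUTING FAMILIES OF NONEXPANSIVE MAPPINGS: ORDER-SHARP LOWER BOUNDS IN HILBERT AND $L_p$ SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider methods for a common fixed point of $m\le\infty$ commuting nonexpansive mappings which, in each round, evaluate the whole family at finitely many points. In $\ell_p$, $2\le p<\infty$, we prove that the worst-case residual after $N$ rounds is at least of order $\min\{m,N\}^{1-1/p}/N$. This holds for randomized methods, and for deterministic methods the mappings can be taken affine. We give matching upper bounds for affine families, for arbitrary families when $m\ge N$, and for all commuting families in Hilbert spaces. As an application, the modified Halpern-type process of Cholamjiak and Suantai, with zero bifunction and $\alpha_n\le 1/(n+1)$, has the optimal best-iterate order $N^{-1/2}$ for countable families in $\ell_2$.

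*2020 Mathematics Subject Classification.* 47H09, 47H10, 47J26, 68Q17.

*Key words and phrases.* Common fixed point; commuting mappings; Halpern-type iteration; lower bound; equilibrium problem.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Banach space, and $\{T_i\}_{i=1}^m$, $m\in\mathbb N\cup\{\infty\}$, is a family of nonexpansive self-mappings of $C$ whose set $F$ of common fixed points is nonempty. We are given $x_1\in C$ with $d(x_1,F)\le R$, and we measure the quality of $x\in C$ by its *residual*
$$\operatorname{res}(x)=\sup_i\|x-T_ix\|.$$

For a single mapping $T$, the iteration of Halpern [6],
$$x_{n+1}=\alpha_nx_1+(1-\alpha_n)Tx_n, \tag{1.1}$$
has residual $O(R/N)$ after $N$ steps for suitable $\alpha_n$; see Sabach and Shtern [15]. In Hilbert spaces, Lieder [10] obtained the bound $2R/(N+1)$, and Park and Ryu [13] showed that no deterministic method does better. Further lower bounds for one mapping appear in [5, 8].

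Seeking to improve on (1.1), and building on [11, 14], Cholamjiak and Suantai [3] introduced a process for a countable family together with an equilibrium bifunction $f$. In a Hilbert space it starts from $C_1=C$ and reads
$$\begin{cases}
y_{n,i}=\alpha_nx_1+(1-\alpha_n)T_ix_n,\\
u_{n,i}\in C,\quad f(u_{n,i},y)+\frac1{r_n}\langle y-u_{n,i},u_{n,i}-y_{n,i}\rangle\ge0\quad\forall y\in C,\\
C_{n+1}=\{z\in C_n:\sup_i\|z-u_{n,i}\|^2\le\alpha_n\|z-x_1\|^2+(1-\alpha_n)\|z-x_n\|^2\},\\
x_{n+1}=P_{C_{n+1}}x_1.
\end{cases}\tag{1.2}$$
They proved strong convergence, also for a Banach space version, but gave no rate. Each step of (1.2) consults the entire family, so one may hope that the size of the family costs nothing.

**Question 1.** Can a method that consults the entire family at each step retain the rate $1/N$ for countably many mappings, at least if they commute and are affine?

Iterations for finite commuting families go back to Ishikawa [7], and effective rates for finite families are given in [9, 16]. We know of no lower bound for commuting families that exceeds the bound for a single mapping.

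**Question 2.** How does the best possible rate depend on the number of commuting mappings?

**Question 3.** Does the answer change from Hilbert spaces to other uniformly convex and uniformly smooth spaces?

We answer Question 1 in the negative. For commuting affine families on closed convex subsets of $L_p[0,1]$, $1<p<\infty$, the best residual that a deterministic method can guarantee in $N$ rounds is, up to factors depending only on $p$,
$$R\,\frac{\min\{m,N\}^{1-1/s}}{N},\qquad s=\max\{p,2\}. \tag{1.3}$$
If $p=2$ or $m\ge N$, the same holds for nonlinear commuting families and for randomized methods. For every deterministic method in $\ell_p$, $p\ge2$, we also construct one countable family on which it is slow at every step.

The main ingredient converts a contraction into $m$ commuting nonexpansive mappings whose joint error bound is stronger by a factor of order $m^{1-1/p}$. For $p\ne2$, nonexpansiveness refers to the norm, not to the relative notion used in [3]. Our conclusions about (1.2) concern Hilbert spaces.

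## 2. Preliminaries and lemmas

A *method* knows $C,x_1,R,m$ and works in *rounds*. In each round it submits a finite list of points of $C$, and it receives $T_ix$ for every submitted $x$ and every $i$. For a *deterministic* method, the list is an arbitrary function of the earlier answers. For a *randomized* method, it is a measurable function of those answers and a random seed.

The result produced after $N$ rounds is regarded as submitted in round $N+1$, and a method that has stopped keeps resubmitting its result. The process (1.2) with $f\equiv0$ is a deterministic method that submits $x_n$ in round $n$.

**Lemma 2.1** (Clarkson [4]; Ball, Carlen and Lieb [2])**.** *In $L_p$, the inequality*
$$\Big\|\frac{x+y}2\Big\|^s+\kappa\|x-y\|^s\le\frac{\|x\|^s+\|y\|^s}2 \tag{2.1}$$
*holds with $(s,\kappa)=(p,2^{-p})$ if $2\le p<\infty$, and with $(s,\kappa)=(2,(p-1)/4)$ if $1<p\le2$.*

For the next two lemmas, fix $p\in[2,\infty)$ and $N\in\mathbb N$, and put
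$$\gamma=\frac1{N+1},\quad \lambda=(1-\gamma)^{1/p},\quad \Delta=\frac{\gamma}{4p^2},\quad \nu_0=1,\quad \nu_k=\gamma\lambda^{-pk}\ \ (k\ge1).$$
Let $Y$ be a Banach space, and let $G:Y\to Y$ satisfy
$$G0=0,\qquad\|Gy-Gy'\|\le\lambda\|y-y'\|,\qquad\lambda^p\|y\|^p\le(1+\Delta)\|Gy\|^p \tag{2.2}$$
for all $y,y'\in Y$.

**Lemma 2.2.** *Let $p\Delta\le t\le1/(4p)$, and let $y_0,y_1,\ldots\in Y$ satisfy $\sum_k\nu_k\|y_k\|^p<\infty$. Then*
$$pt^p\sum_{k\ge0}\nu_k\|y_k\|^p+\sum_{k\ge1}\nu_k\|y_k-Gy_{k-1}\|^p\ge p(t+\Delta)^p\|y_0\|^p. \tag{2.3}$$

*Proof.* Put $h_k=\lambda^{-k}\|y_k\|$ and $d_k=\lambda^{-k}\|y_k-Gy_{k-1}\|$. By (2.2), $\Delta\le t$ and the convexity of the $p$th power,
$$h_{k-1}^p\le(1+t)(h_k+d_k)^p\le(1+t)^p\big(h_k^p+t^{1-p}d_k^p\big).$$
Hence $(1-pt)h_{k-1}^p\le h_k^p+t^{1-p}d_k^p$. Since $\sum h_k^p<\infty$, summation over $k\ge1$ gives
$$(1-pt)t^{p-1}h_0^p\le pt^p\sum_{k\ge1}h_k^p+\sum_{k\ge1}d_k^p.$$
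The left side of (2.3) equals $pt^ph_0^p$ plus $\gamma$ times the right side of this inequality. It is therefore at least $(pt^p+\frac34\gamma t^{p-1})h_0^p$. Finally,
$$p(t+\Delta)^p-pt^p\le p^2\Delta\,t^{p-1}(1+1/p)^{p-1}\le\tfrac34\gamma t^{p-1}.\qquad\square$$

For $a\in\mathbb N_0^m$, with $m$ finite, put $\mu(a)=\nu_{a_1}\cdots\nu_{a_m}$. Let $\sigma_ia$ be obtained from $a$ by replacing $a_i$ with $\max\{a_i-1,0\}$. Define
$$X_m=\Big\{z:\mathbb N_0^m\to Y\ :\ \|z\|^p=\sum_a\mu(a)\|z(a)\|^p<\infty\Big\},\qquad (S_iz)(a)=G\big(z(\sigma_ia)\big).$$
For $m=1$ and linear $G$, this is modeled on the classical isometric dilation of a contraction [17].

**Lemma 2.3.** *The mappings $S_1,\dots,S_m$ are commuting nonexpansive self-mappings of $X_m$, and $0$ is their only common fixed point. If $m\le N$, then*
$$\max_{i\le m}\|z-S_iz\|\ge\frac{m^{1-1/p}}{4p^2(N+1)}\,\|z(0)\|\qquad\forall z\in X_m. \tag{2.4}$$

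*Proof.* We have $\nu_0+\nu_1=\lambda^{-p}\nu_0$ and $\nu_{k+1}=\lambda^{-p}\nu_k$ for $k\ge1$. Thus $\sum_{a:\sigma_ia=b}\mu(a)=\lambda^{-p}\mu(b)$, and
$$\|S_iz-S_iz'\|^p=\lambda^{-p}\sum_b\mu(b)\|Gz(b)-Gz'(b)\|^p\le\|z-z'\|^p.$$
Also $S_i0=0$, and $(S_iS_jz)(a)=G^2z(\sigma_j\sigma_ia)$ is symmetric in $i,j$. A common fixed point satisfies $z(0)=Gz(0)$, so $z(0)=0$. Induction on $a_1+\dots+a_m$ then gives $z=0$.

Put $t_m=(m+p-1)\Delta$. We prove by induction on $m\le N$ that
$$\sum_{i=1}^m\|z-S_iz\|^p\ge p\,t_m^p\|z(0)\|^p. \tag{2.5}$$
For $m=1$,
$$\|z-S_1z\|\ge\|z(0)-Gz(0)\|\ge(1-\lambda)\|z(0)\|\ge\frac\gamma p\|z(0)\|=4t_1\|z(0)\|,$$
which suffices because $4^p\ge p$.

Suppose that (2.5) holds for some $m<N$, and let $z\in X_{m+1}$. Put $y_k=z(0,\dots,0,k)$. The mappings $S_1,\dots,S_m$ act separately on each slice $z(\cdot,k)\in X_m$. Apply (2.5) to every slice, and retain in $\|z-S_{m+1}z\|^p$ only the indices $(0,\dots,0,k)$ with $k\ge1$. This gives
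$$\sum_{i=1}^{m+1}\|z-S_iz\|^p\ge pt_m^p\sum_{k\ge0}\nu_k\|y_k\|^p+\sum_{k\ge1}\nu_k\|y_k-Gy_{k-1}\|^p.$$
Since $p\Delta\le t_m\le p(N+1)\Delta=1/(4p)$, Lemma 2.2 completes the induction. Now (2.4) follows from (2.5) and $t_m\ge m\Delta$. $\square$

The last lemma is needed only for an upper bound.

**Lemma 2.4.** *Let $C$ lie in a Hilbert space, let $T:C\to C$ be nonexpansive, and let $y\in C$. Let $Z\in C$ and $\omega\in\mathbb N_0$ be finitely valued random variables, not necessarily independent. Put*
$$Z'=T^\omega Z,\qquad y'=\mathbb E\,T^\omega y,\qquad \Theta=\mathbb E\|Z'-y'\|^2-\mathbb E\|Z-y\|^2.$$

(a) *If $\omega$ is independent of $Z$, then $\Theta\le\mathbb E\|Z'-Z\|^2$.*

(b) *If $\omega$ is uniform on $\{0,l\}$ with $l\ge1$, then $\Theta\le\frac12\|g\|\|h\|-\frac14\|g\|^2$, where $g=T^ly-y$ and $h=\mathbb E[Z'\mid\omega=l]-\mathbb E[Z'\mid\omega=0]$.*

*Proof.* Put $\xi=T^\omega y-y'$. Then $\mathbb E\xi=0$ and $\|Z'-y'-\xi\|\le\|Z-y\|$. Squaring and averaging gives $\Theta\le2\mathbb E\langle Z',\xi\rangle-\mathbb E\|\xi\|^2$.

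In (a), we have $\mathbb E\langle Z,\xi\rangle=0$ and $2\langle Z'-Z,\xi\rangle-\|\xi\|^2\le\|Z'-Z\|^2$. In (b), we have $\xi=\pm g/2$ and $2\mathbb E\langle Z',\xi\rangle=\frac12\langle h,g\rangle$. $\square$

## 3. Main results

We begin with the lower bound. Its proof combines Lemma 2.3 with the resisting oracle technique of Nemirovsky and Yudin [12]. Flattening a chain to conceal its later coordinates is a known device; see [8, 18].

**Theorem 3.1.** *Let $2\le p<\infty$, $C=\ell_p$, $x_1\in C$, $R>0$, $N\in\mathbb N$ and $m\in\mathbb N\cup\{\infty\}$.*

(a) *For every deterministic method there are $m$ commuting affine nonexpansive mappings, with $d(x_1,F)=R$, such that every point $x$ submitted in the first $N+1$ rounds satisfies*
$$\operatorname{res}(x)\ge\frac{R}{8p^2}\cdot\frac{\min\{m,N\}^{1-1/p}}{N+1}. \tag{3.1}$$

(b) *For every randomized method and every $\delta\in(0,1)$ there are $m$ commuting nonexpansive mappings, with $d(x_1,F)=R$, for which the same conclusion holds with probability at least $1-\delta$.*

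*Proof.* By translation we may take $x_1=0$. Since identity mappings can be added to a family, we may assume that $m\le N$. The argument has four steps.

**Step 1.** *We choose the contraction.*

In case (a), put $\tau=0$. In case (b), choose $\tau\in(0,1)$ so small that
$$\Big(\frac{1+\tau}{1-\tau}\Big)^p\le1+\Delta,\qquad(1-\tau)^{N+1}\lambda^N\ge\frac12. \tag{3.2}$$
This is possible because $\lambda^N>\mathrm e^{-1/p}>1/2$, and (3.2) also holds for $\tau=0$. Define
$$\psi(t)=\begin{cases}t,&t\le1-\tau,\\1-\tau,&|t-1|\le\tau,\\t-2\tau,&t\ge1+\tau.\end{cases}$$
Then $\psi$ is $1$-Lipschitz, $\psi(0)=0$, and $|\psi(t)|\ge\frac{1-\tau}{1+\tau}|t|$.

Let $Y=\ell_p(\mathbb N_0)$. Let $v\in Y$ be the positive vector with $\|v\|=R$ and $v_{k+1}=\lambda(1-\tau)v_k$. Put
$$(Gy)_0=0,\qquad(Gy)_{k+1}=\lambda v_k\,\psi(y_k/v_k).$$
The mapping $G$ satisfies (2.2), and it is linear if $\tau=0$. Moreover,
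$$|y_k-v_k|\le\tau v_k\quad\Longrightarrow\quad(Gy)_{k+1}=v_{k+1}. \tag{3.3}$$
The space $X=X_m$ is a weighted $\ell_p$ space on a countably infinite set, so we identify it isometrically with $C$. Let $w\in X$ be given by $w(0)=v$ and $w(a)=0$ for $a\ne0$.

**Step 2.** *We define the family.*

We shall choose disjoint finite sets $B_0,B_1,\ldots\subset\mathbb N_0$, together with $e_k\in Y$ and $e_k^*\in Y^*$ supported in $B_k$, such that
$$\|e_k\|=\|e_k^*\|=e_k^*(e_k)=1.$$
Given these, define linear operators $W,Q$ on $X$ by
$$(Wz)(0)=\sum_kz(0)_k\,e_k,\qquad(Qx)(0)=\big(e_k^*(x(0))\big)_{k\ge0},$$
leaving the components with $a\ne0$ unchanged. Then $W$ is an isometry, $\|Q\|\le1$ and $QW=I$. Set
$$T_ix=W\big(S_i(Qx+w)-w\big),\qquad i=1,\dots,m.$$
By Lemma 2.3, these mappings commute and are nonexpansive, and $F=\{-Ww\}$. In particular $d(0,F)=R$. They are affine if $\tau=0$.

Let $Q_n$ be defined like $Q$, with $e_k^*$ replaced by $0$ for $k\ge n$, and put
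$$T_i^{(n)}x=W\big(S_i(Q_nx+w)-w\big).$$
By (3.3), the component at $a=0$ of $S_i(Q_nx+w)-w$ is supported in $\{0,\dots,n\}$. Thus $T_i^{(n)}$ depends only on the pairs $(e_k,e_k^*)$ with $k\le n$. Since $S_iz$ depends on $z(0)$ only through $Gz(0)$, (3.3) also gives
$$|e_k^*(x(0))|\le\tau v_k\ \ \forall k\ge n\quad\Longrightarrow\quad T_ix=T_i^{(n)}x\ \ \forall i. \tag{3.4}$$

**Step 3.** *We choose the pairs $(e_n,e_n^*)$.*

We simulate the method. For $n=0,1,\dots$, once round $n+1$ has been submitted, we choose $(e_n,e_n^*)$ and answer that round with the mappings $T_i^{(n)}$. The aim is to ensure that
$$|e_n^*(x(0))|\le\tau v_n\quad\text{for every $x$ submitted in rounds }1,\dots,n+1. \tag{3.5}$$

In case (a), let $B_n$ consist of more unused coordinates than there are submitted points. Some functional $e_n^*$ of norm one supported in $B_n$ vanishes at all the vectors $x(0)$. Let $e_n$ be a unit vector supported in $B_n$ at which it takes the value $1$. Then (3.5) holds.

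In case (b), the submitted points form a finite random list. Hence $\max_x|x(0)_l|\to0$ almost surely as $l\to\infty$. Since $\tau v_n>0$, there is a nonrandom unused index $l$ such that the $l$th coordinate functional satisfies (3.5) with probability at least $1-\delta2^{-n-1}$. Take $B_n=\{l\}$, with the corresponding coordinate vector and functional. These choices do not depend on the seed.

So (3.5) holds for all $n$, surely in case (a) and with probability at least $1-\delta$ in case (b). On this event, (3.4) shows that every simulated answer is the true value of $T_i$. By induction on the rounds, the simulated run is the actual run on $\{T_i\}$.

**Step 4.** *We estimate the residual.*

On the same event, let $x$ be submitted in one of the first $N+1$ rounds, and put $z=Qx+w$. By (3.5), $z(0)_k\ge(1-\tau)v_k$ for all $k\ge N$. Therefore, by (3.2),
$$\|z(0)\|\ge(1-\tau)^{N+1}\lambda^NR\ge R/2.$$
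Since $\|x-T_ix\|\ge\|Q(x-T_ix)\|=\|z-S_iz\|$, inequality (2.4) gives (3.1). $\square$

The family in Theorem 3.1 depends on $N$. With countably many mappings, one family serves for all $N$, at the cost of a logarithm.

**Theorem 3.2.** *Let $2\le p<\infty$, $C=\ell_p$, $x_1\in C$ and $R>0$. For every deterministic method there is a countable family of commuting affine nonexpansive mappings, with $d(x_1,F)=R$, such that for every $N\ge2$, every point $x$ submitted in the first $N+1$ rounds satisfies*
$$\operatorname{res}(x)\ge\frac{R}{64p^2\,(N\log_2^2N)^{1/p}}.$$

*Proof.* Take $x_1=0$. For each $k\ge1$, consider the construction of Theorem 3.1(a) with $2^k$ in place of both $m$ and $N$, and with radius $R_k=R\,(k(k+1))^{-1/p}$. Note that $\sum_kR_k^p=R^p$. Identify $C$ with the $\ell_p$-sum of the corresponding spaces.

Carry out Step 3 in all summands simultaneously, using the components of the submitted points. In the $k$th summand, mappings with index $i>2^k$ act as the identity. The simulated answers belong to the sum, because $\|T_i^{(n)}x\|\le\|x\|+2R_k$ in the $k$th summand.

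The resulting componentwise mappings commute, are affine and nonexpansive, and have a unique common fixed point, whose norm is $R$. As in Step 3, the simulated run is the actual run.

Given $N\ge2$, take $k=\lceil\log_2N\rceil$. Step 4 in the $k$th summand yields $\operatorname{res}(x)\ge R_k2^{-k/p}/(16p^2)$. The claim follows from $2^kk(k+1)\le12N\log_2^2N$ and $12^{1/p}\le4$. $\square$

We next show that Theorem 3.1 has the right order. Part (a) of the following theorem is the standard Krasnosel'skiĭ argument, included for completeness.

**Theorem 3.3.** *Let $C$ lie in a Banach space satisfying (2.1) with $s\ge2$ and $\kappa>0$. There are deterministic methods, submitting one point per round, which produce within $N$ rounds a point $x$ such that:*

(a) *$\operatorname{res}(x)\le\kappa^{-1/s}RN^{-1/s}$, for any family of nonexpansive mappings;*

(b) *$\operatorname{res}(x)\le2\kappa^{-1/s}Rm^{1-1/s}/N$, for $m<\infty$ commuting affine nonexpansive mappings.*

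*Proof.* Let $\varepsilon$ be the asserted bound, and fix $q\in F$ with $\|x_1-q\|\le R$. Start from $x=x_1$, and stop when $\operatorname{res}(x)\le\varepsilon$. Otherwise, take the least $i$ with $\|x-T_ix\|>\varepsilon$ and update $x$ as follows.

(a) Replace $x$ by $(x+T_ix)/2$. By (2.1), this decreases $\|x-q\|^s$ by at least $\kappa\varepsilon^s=R^s/N$. So there are at most $N$ updates, each costing one round.

(b) Let $n$ be the least positive integer with $\|x-T_i^nx\|\le n\varepsilon$. It exists because the orbit is bounded, and $n\ge2$. Put $y=(x+T_i^{n-1}x)/2$, and replace $x$ by
$$x'=\frac1n\sum_{k=0}^{n-1}T_i^ky=Bx,\qquad\text{where}\quad B=\frac1{2n}\sum_{k=0}^{n-1}\big(T_i^k+T_i^{k+n-1}\big).$$
This costs $2(n-1)$ rounds, including the round at $x$. By (2.1) and the minimality of $n$,
$$\|x'-q\|^s\le\|y-q\|^s\le\|x-q\|^s-\kappa(n-1)^s\varepsilon^s.$$
Moreover,
$$\|x'-T_ix'\|=\frac{\|y-T_i^ny\|}n\le\frac{\|x-T_i^nx\|}n\le\varepsilon.$$
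The nonexpansive mapping $B$ commutes with every $T_j$, so $\|x'-T_jx'\|\le\|x-T_jx\|$ for all $j$. Hence each index is selected at most once. By Hölder's inequality, the total cost of the updates is
$$2\sum(n-1)\le2m^{1-1/s}\Big(\sum(n-1)^s\Big)^{1/s}\le\frac{2m^{1-1/s}\kappa^{-1/s}R}{\varepsilon}=N.\qquad\square$$

For nonlinear mappings, averaging destroys commutativity, and the proof of (b) fails. In Hilbert spaces we recover the same dependence on $m$ by using orbit averages, as in Baillon's ergodic theorem [1], on a decreasing sequence of scales.

**Theorem 3.4.** *There is an absolute constant $K$ with the following property. For $m<\infty$ commuting nonexpansive self-mappings of a closed convex subset of a Hilbert space, a deterministic method submitting at most $m$ points per round produces within $N$ rounds a point with residual at most $KR\sqrt m/N$.*

*Proof.* Write $T^a=T_1^{a_1}\cdots T_m^{a_m}$. For even $n$, put
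$$\rho_n(y)=\max_i\,\max\Big\{\frac{\|y-T_i^ny\|}{n},\ \max_{1\le l<n}\frac{\|y-T_i^ly\|}{2n}\Big\}.$$
A *step at scale $n$* computes $\rho_n(y)$, selects a pair $(i,l)$ with $1\le l\le n$ at which the maximum is attained, and replaces $y$ by $(y+T_i^ly)/2$. It costs $n$ rounds.

Steps 1–3 below establish the following claim.

*Let $n$ be even, $L\in\mathbb N$, $\eta>0$ and $\rho_{2n}(x)\le\eta$. Then $131Lmn$ rounds suffice to find $y$ with $\rho_n(y)\le(1+1/L)\eta$.*

Random variables occur only in the analysis. Put $k=n/2$. Let $a_1,\dots,a_m$ be uniform on $\{0,\dots,2n-1\}$ and $b_1,\dots,b_m$ uniform on $\{0,k\}$, all independent. Call $Z$ *admissible* if $Z=T^{a+b+c}x$, where $(a,b)$ has this law and $c\in\mathbb N_0^m$ is finitely valued and independent of $(a,b)$.

**Step 1.** *If $V=T^{a+d}x$, where $d\in\mathbb N_0^m$ is finitely valued and independent of $a$, then*
$$\|\mathbb E(T_i^lV-V)\|\le l\eta\qquad\forall l\ge1. \tag{3.6}$$

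For $l=1$, average first over $a_i$. The sum telescopes to $(UT_i^{2n}x-Ux)/(2n)$, where $U$ is a product of the mappings. This vector has norm at most $\eta$. For general $l$, apply this to $V,T_iV,\dots,T_i^{l-1}V$ and add.

**Step 2.** *In $3mn$ rounds we find $y$ such that $\mathbb E\|Z-y\|^2\le32mn^2\eta^2$ for an admissible $Z$.*

Start with $Z=y=x$. For each $i$, apply Lemma 2.4(a) to $T_i$, first with $\omega=a_i$ and then with $\omega=b_i$. Each new $y$ is a deterministic average of iterates of the previous one, and the total cost is at most $m(2n+k)\le3mn$.

Throughout, $Z$ lies in the orbit of $x$, so commutativity gives
$$\|T_i^\omega Z-Z\|\le\|T_i^\omega x-x\|\le4n\eta.$$
After these $2m$ applications, $Z=T^{a+b}x$ and the stated bound holds.

**Step 3.** *Let $Z$ be admissible and $\rho=\rho_n(y)\ge\eta$. If a step at scale $n$ takes $y$ to $y'$, then there is an admissible $Z'$ with*
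$$\mathbb E\|Z'-y'\|^2\le\mathbb E\|Z-y\|^2-\tfrac14n^2\rho(\rho-\eta). \tag{3.7}$$

Let $(i,l)$ be the selected pair. We apply Lemma 2.4(b) to $T_i$.

If $l<n$, take $\omega$ uniform on $\{0,l\}$ and independent of everything else. Then $Z'$ is admissible, $\|g\|=2n\rho$, and $\|h\|\le n\eta$ by (3.6). Hence $\Theta\le-n^2\rho(\rho-\eta)$.

If $l=n$, take $\omega=2(k-b_i)$, which is uniform on $\{0,n\}$. Since $b_i+\omega=(k-b_i)+k$, the point $Z'$ is admissible, with $b_i$ replaced by $k-b_i$ and $c_i$ by $c_i+k$. Let $V$ be obtained from $Z$ by replacing $b_i$ with $0$. Then $V$ is independent of $b_i$, and $h=\mathbb E(T_i^{2k}V-T_i^kV)$. By (3.6), $\|h\|\le k\eta$. As $\|g\|=n\rho$, we obtain $\Theta\le-\frac14n^2\rho(\rho-\eta)$. This proves (3.7).

Now perform $128Lm$ steps at scale $n$, starting from the point of Step 2, and keep the examined point with the smallest $\rho_n$. If all examined values exceeded $(1+1/L)\eta$, the total decrease in (3.7) would exceed $32mn^2\eta^2$, which is impossible. The cost is $(128L+3)mn$, so the claim is proved.

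**Step 4.** *We combine the scales.*

If $N<1574m$, Theorem 3.3(a) with $s=2$ and $\kappa=1/4$ suffices. Otherwise, let $n_0=2^J$ be the largest power of two with $787mn_0\le N$. Then $J\ge1$.

Take $q\in F$ with $\|x_1-q\|\le R$. A step at scale $n_0$ decreases $\|y-q\|^2$ by at least $n_0^2\rho_{n_0}(y)^2/4$. Thus $m$ such steps from $x_1$ reveal a point with
$$\rho_{n_0}\le\frac{2R}{n_0\sqrt m}.$$
Apply the claim successively with $n=n_02^{-j}$ and $L=j^2$, for $j=1,\dots,J-1$. Since $\prod_{j\ge1}(1+j^{-2})=(\sinh\pi)/\pi<4$, the final point $y$ satisfies
$$\operatorname{res}(y)\le4\rho_2(y)\le\frac{32R}{n_0\sqrt m}\le32\cdot1574\,\frac{R\sqrt m}{N}.$$
The number of rounds is at most $mn_0\big(1+131\sum_{j\ge1}j^22^{-j}\big)=787mn_0\le N$. $\square$

**Corollary 3.5.** *Let $1<p<\infty$. Consider $m$ commuting nonexpansive mappings on closed convex subsets of $L_p[0,1]$, with $d(x_1,F)\le R$. Up to factors depending only on $p$, the quantity (1.3) is the best residual that can be guaranteed in $N$ rounds in each of the following cases:*

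(i) *the mappings are affine and the method is deterministic;*

(ii) *$m\ge N$;*

(iii) *$p=2$.*

*In (ii) and (iii), this holds both for deterministic methods and for randomized methods required to succeed with probability at least $1/2$.*

*Proof.* The space $L_p[0,1]$ contains an isometric copy of $\ell_s$, $s=\max\{p,2\}$. It is spanned by disjointly supported functions if $p\ge2$, and by independent Gaussian variables if $p<2$. Take this copy as $C$ and apply Theorem 3.1. The upper bounds follow from Lemma 2.1 and Theorems 3.3 and 3.4. $\square$

*Remark 3.6.* For $p=2$, the mappings in Theorem 3.1(a) can be taken to be commuting affine isometries. Indeed, the $S_i$ are then linear isometries and $Q=W^*$. Add $I-WQ$ to $T_i$ and $I-WQ_n$ to $T_i^{(n)}$. Then $F=-Ww+\ker Q$ is still at distance $R$ from $0$, and Steps 3 and 4 are unchanged.

*Remark 3.7.* For $m=1$, (3.1) recovers the order $1/N$ of [13]. For countable commuting families it exceeds that order by the factor $N^{1-1/p}$. We do not determine the optimal order for nonlinear commuting families when $p\ne2$ and $1<m<N$.

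## 4. Applications

We first return to the process (1.2).

**Theorem 4.1.** *Let $\{x_n\}$ be generated by (1.2) in a Hilbert space, with $f\equiv0$ and a countable family of nonexpansive mappings.*

(a) *If $0\le\alpha_n\le1/(n+1)$ and $d(x_1,F)\le R$, then $\min_{n\le N}\operatorname{res}(x_n)\le6R/\sqrt N$ for every $N$.*

(b) *Let $C=\ell_2$. For every $N$ and every choice of $\alpha_n\in[0,1]$ and $r_n>0$, there is a family of commuting affine isometries with $d(x_1,F)=R$ and $\min_{n\le N}\operatorname{res}(x_n)\ge R/(64\sqrt N)$. The same is true for any deterministic method in place of (1.2).*

*Proof.* Part (b) is Theorem 3.1(a) together with Remark 3.6.

For (a), note that $u_{n,i}=y_{n,i}$. Expanding $\|z-y_{n,i}\|^2$ shows that $C_{n+1}$ consists of those $z\in C_n$ for which
$$\|z-T_ix_n\|^2\le\|z-x_n\|^2+\alpha_n\|x_1-T_ix_n\|^2\qquad\forall i. \tag{4.1}$$
Thus each $C_n$ is closed and convex and contains $F$. For $z\in C_n$,
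$$\|x_n-x_1\|^2+\|z-x_n\|^2\le\|z-x_1\|^2.$$
Taking $z=P_Fx_1$ gives $\|x_n-x_1\|\le R$ and $\|x_n-P_Fx_1\|\le R$, whence $\|x_1-T_ix_n\|\le2R$. Taking $z=x_{n+1}$ and summing gives $\sum_n\|x_{n+1}-x_n\|^2\le R^2$. Finally, (4.1) with $z=x_{n+1}$ yields
$$\operatorname{res}(x_n)\le2\|x_{n+1}-x_n\|+2R\sqrt{\alpha_n}.$$
The average of the right side over $n\le N$ is at most $2R/\sqrt N+4R/\sqrt N$. $\square$

The lower bound also applies to systems of equilibrium problems. For a continuous monotone mapping $A$ on a Hilbert space $H$, put $f(x,y)=\langle Ax,y-x\rangle$. The solution set $EP(f)=\{x:f(x,y)\ge0\ \forall y\in H\}$ equals $A^{-1}0$, and the resolvent of $f$ with parameter $1$ is $(I+A)^{-1}$.

**Theorem 4.2.** *Let $H=\ell_2$, $N\in\mathbb N$ and $m\in\mathbb N\cup\{\infty\}$. For every deterministic method that accesses $m$ equilibrium problems through their resolvents $V_i$ with parameter $1$, there are continuous affine monotone mappings $A_i$ with the following properties. The resolvents commute, $d\big(x_1,\bigcap_iEP(f_i)\big)=R$, and the result $x$ after $N$ rounds satisfies*
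$$\sup_i\|x-V_ix\|\ge\frac{R\sqrt{\min\{m,N\}}}{128(N+1)}.$$

*Proof.* Given commuting affine nonexpansive mappings $T_i$, put $V_i=\frac34I+\frac14T_i$. These mappings commute and are firmly nonexpansive, and their linear parts are invertible. Hence $A_i=V_i^{-1}-I$ is continuous, affine and monotone, with resolvent $V_i$. Its zeros are the fixed points of $T_i$.

Knowing $V_ix$ is equivalent to knowing $T_ix$, and $x-V_ix=\frac14(x-T_ix)$. The conclusion follows from Theorem 3.1(a) with $p=2$. $\square$
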